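# THE SHARP ERROR BOUND FOR GILBERT'S PROCEDURE AND THE OPTIMALITY OF LINE SEARCH AMONG DETERMINISTIC STEP RULES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper determines how far the error bounds of Gilbert [5] can be improved, either by better analysis or by a better choice of step sizes. His procedure, a form of the method of Frank and Wolfe [4], approximates the point $z^*$ of least norm in a compact convex set $K$ of diameter $\mu$. With exact line search his Theorem 3 gives $|z_k|^2-|z^*|^2\le 4\mu^2/k$. He observed that this exceeds the error in his first example by a factor of sixteen, and he raised the possibility of acceleration by other step rules.

The best constant valid in all dimensions, as $k\to\infty$, is shown here to be $2$. Line search attains it. The main result is that *no deterministic step rule does better*. The rule may use the whole history of the computation, know the optimal value and the number of iterations, and take steps which increase the error. The example depends on the rule and has dimension about $k$. Some dependence on $k$ is necessary, for on each fixed set line search has asymptotic constant at most $1$.

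The result also settles the constant for convex functions with $L$-Lipschitz gradient. There the standard upper bound is $2L\mu^2/(k+2)$, and the simplex examples of Jaggi [8] and Lan [10] give a lower bound of about $L\mu^2/(4k)$. The value for the best deterministic step rule turns out to be $(1+o(1))L\mu^2/k$. This contrasts with gradient descent, where step sizes alone improve the exponent [1].

Earlier lower bounds, from Canon and Cullum [3] to the recent papers [6], [7], [14], concern the order of convergence. Worst cases of prescribed step sequences were computed numerically for finite $k$ in [11], [15]. For $0\in K$, bounds involving a radius instead of the diameter are familiar from greedy approximation [2]. Building the example in response to the method is an idea of Nemirovski and Yudin [12]. The new device here is a correlation between successive contact points, which keeps the error in the direction where the procedure reduces it most slowly.

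Notation is fixed in §2. The two bounds are stated in §3 and proved in §§4 and 5. Distances, stopping criteria, and fixed sets are treated in §6, and more general problems in §7.

**2. Preliminaries, the basic problem.** Let $K\subset E^n$ be compact and convex. Let $c$ and $R$ be the center and radius of the smallest closed ball containing $K$. Jung's theorem [9] states that $R^2\le n\mu^2/(2n+2)$, so $2R^2\le\mu^2$. A *contact function* assigns to each $y$ a point $s(y)\in K$ at which $y\cdot z$ is greatest.

BP. *Find the point $z^*\in K$ of least norm, given $z_0\in K$ and a contact function.*

The procedure is
$$z_{t+1}=z_t+\alpha_td_t,\qquad d_t=s_t-z_t,\qquad s_t=s(-z_t). \tag{2.1}$$

DEFINITION. A *step rule* gives $\alpha_t\in[0,1]$ as a function of $z_0,s_0,\dots,s_t$, the total number $k$ of iterations, and $|z^*|$.

Put $g_t=-z_t\cdot d_t$. *Line search* is the rule $\alpha_t=\min\{1,g_t/|d_t|^2\}$, with $\alpha_t=0$ if $d_t=0$. It is the case $\delta=1$ of [5]. Step rules also include Gilbert's relaxed steps and all prescribed sequences, such as $\alpha_t=2/(t+2)$.

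The error splits into two nonnegative parts:
$$\Gamma_t=|z_t|^2-|z^*|^2=2h_t+X_t,\qquad h_t=z^*\cdot(z_t-z^*),\qquad X_t=|z_t-z^*|^2 .$$
The inequalities $z_t\cdot s_t\le z_t\cdot z^*$, $z^*\cdot(s_t-z^*)\ge0$, and $|s_t-c|\le R$ give
$$g_t\ge h_t+X_t,\qquad h_{t+1}\ge(1-\alpha_t)h_t,\qquad |d_t|^2\le R^2+2d_t\cdot(c-z_t). \tag{2.2}$$
For line search $\alpha_t|d_t|^2\le g_t$, with equality if $\alpha_t<1$. Hence
$$\Gamma_t-\Gamma_{t+1}\ge\alpha_tg_t\ge|z_{t+1}-z_t|^2, \tag{2.3}$$
and expansion of $|z_{t+1}-c|^2$ yields
$$\sum_{i\le t<j}2\alpha_td_t\cdot(c-z_t)\le|z_i-c|^2-|z_j-c|^2+\Gamma_i\le4R\sqrt{\Gamma_i}+\Gamma_i. \tag{2.4}$$
When a single step is discussed, the subscript $t$ is omitted and $t+1$ is written $+$.

**3. The error bounds.**

THEOREM 1. *There is an absolute constant $C$ such that line search satisfies, for every $K$, $z_0$, contact function, and $k\ge1$,*
$$\max\{\tfrac12\Gamma_k,\ |z_k-z^*|^2\}\le(1+Ck^{-1/4})\frac{2R^2}{k}\le(1+Ck^{-1/4})\frac{\mu^2}{k}.$$

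THEOREM 2. *Let $\epsilon,\nu>0$ and let $k\ge k_0(\epsilon,\nu)$. For every step rule there are a simplex $K\subset E^{k+2}$ with $|z^*|=\nu$ and $1\le\mu\le2$, a vertex $z_0$, and a contact function such that*
$$\Gamma_k\ge(2-\epsilon)\mu^2/k .$$

Thus, with the supremum taken over all instances of BP in all dimensions,
$$\lim_{k\to\infty}\ \inf_{\text{step rules}}\ \sup\ k\Gamma_k/\mu^2=2 .$$
For $\delta=1$ and large $k$, the right sides of Gilbert's inequalities (5.4) and (5.5) may both be halved, apart from a factor $1+o(1)$. Theorem 2 and §6 show that neither can be reduced further. Theorem 2 makes no assertion about randomized rules or about methods which depart from (2.1).

**4. Proof of Theorem 1.** In this section $C$ denotes various absolute constants.

LEMMA 1. *Let $4\ge u_1\ge\dots\ge u_k>0$. Suppose that*
$$(b-a)u_b\le2\eta+C\sqrt{u_b} \tag{4.1}$$
*whenever $0<\eta\le1$, $a\le b$, and $u_a\le(1+\eta)u_b$. Then $ku_k\le2+Ck^{-1/4}$.*

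*Proof.* Put $m_i=(1+\eta)^iu_k$. At most $2\eta/m_i+C/\sqrt{m_i}$ terms lie in $[m_i,m_{i+1})$. Summation over $i\ge0$ gives
$$ku_k\le2(1+\eta)+C\sqrt{u_k}/\eta .$$
The choice $\eta=1$ shows that $u_k\le C/k$. Now take $\eta=k^{-1/4}$. ∎

Scale so that $R=1$, and assume $z_k\ne z^*$. Put $u=\max\{X,\Gamma/2\}$, so that $u\le g$ and $u\le\Gamma\le2u$. Since $|z_1|\le|s_0|$,
$$u_1\le\Gamma_1\le\Gamma_0-2g_0+|d_0|^2\le4 .$$
From (2.2) and (2.3),
$$\Gamma_+\le\Gamma-\alpha(h+X)\le(1-\tfrac\alpha2)\Gamma,\qquad X_+=\Gamma_+-2h_+\le(1-\alpha)X+\alpha h .$$
Because $h\le u-X/2$, it follows that $u_+\le u$ always, and that $u_+\le(1-\alpha/2)u$ if $\alpha\le2/3$.

Let $a,b,\eta$ be as in Lemma 1. Then $\Gamma_a\le4\Gamma_b$, so at most three of the steps $a\le t<b$ have $\alpha_t>2/3$. The other steps form at most four runs of consecutive indices. Their step sizes sum to at most $2\log(1+\eta)\le2\eta$, and each satisfies
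$$u_b\le g=\alpha|d|^2\le\alpha+2\alpha d\cdot(c-z).$$
Applying (2.4) to each run gives $(b-a-3)u_b\le2\eta+C\sqrt{u_b}$. This implies (4.1) and proves the theorem.

**5. Proof of Theorem 2.** Suppose $s_t-z^*$ were always orthogonal to everything seen before. A step would then multiply $h$ by $1-\alpha$, multiply $X$ by $(1-\alpha)^2$, and put all new error into $X$, which decays faster. In the construction below, $s_t-z^*$ contains a small component $-v_t$ opposed to recent steps. This permits $s_t$ to lie above the support plane at $z^*$ and still be a contact point. The new error then goes into $h$.

*The construction.* Fix $0<\epsilon\le1/8$ and define
$$\sigma=\frac{\epsilon^3}{100},\quad \omega=\sigma^{-2},\quad \bar\alpha=\frac1{10\omega},\quad q=\frac\omega k,\quad Q=\omega q,\quad A_t=\frac2{t+\epsilon k},\quad \lambda_t=\frac{A_t}q .$$
Throughout, $k$ is large in terms of $\epsilon$ and $\nu$. For $0\le t\le k$, $A_t\ge1/k$ and $\lambda_t\le\sigma/10$. For $\theta\ge0$ define
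$$(b,r)=\big(\theta,\tfrac12(1+\theta)^2\big)\ \text{ if }\theta\le3,\qquad (b,r)=\big(3,\tfrac83\theta\big)\ \text{ if }\theta\ge3 .$$
These functions satisfy
$$r\ge\tfrac12(1+b)^2,\qquad 2\theta\le r\le8+3\theta,\qquad \theta b\le\tfrac98r. \tag{5.1}$$

Let $f_{-1},f_0,f_1,\dots$ be orthonormal, and let $\alpha_0,\dots,\alpha_{k-1}\in(0,1]$ be arbitrary. Start with
$$p_{-1}=x_0=f_{-1},\quad v_0=A_0f_{-1},\quad H_{-1}=H_0=h_0=A_0,\quad e_0=0 .$$
At step $t$ put $p_t=f_t-v_t$ and
$$x_+=(1-\alpha)x+\alpha p,\quad h_+=(1-\alpha)h+\alpha H,\quad v_+=\rho v+(\kappa+\rho|v|^2)f_t .$$
The numbers $\rho,\kappa,H_+,e_+$ depend on the type of step.

(a) *Ordinary step:* $e=0$ and $\alpha\le\bar\alpha$. With $\theta=\alpha/A_t$, set
$$\rho=1-(1+\sigma)qr,\quad \kappa=\rho H+qb,\quad H_+=\rho H+\alpha qb,\quad e_+=0 .$$

(b) *Reset:* $e=0$ and $\alpha>\bar\alpha$, or $e>0$ and $\alpha>2/3$. Set
$$\rho=0,\quad H_+=\min_{j\le t}H_j,\quad \kappa=H_++Q,\quad e_+=\alpha Q-(1-\alpha)H_+ .$$

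(c) *Recovery step:* $e>0$ and $\alpha\le2/3$. Set
$$\rho=1,\quad H_+=H,\quad e_+=\max\{(1-\alpha)e-\alpha H,\,0\},\quad \kappa=H+\frac{e_+-(1-\alpha)e}{\alpha}.$$

Types (b) and (c) serve only to withstand long steps. In (a), $q\theta\le1/10$, so $0\le\rho\le1$. In (c), $0\le\kappa\le H$, and $\kappa=0$ unless $e_+=0$. Direct substitution shows that in every case
$$v_{t+1}\cdot p_t=\kappa_t,\qquad v_{t+1}\cdot p_j=\rho_t\,v_t\cdot p_j\ \ (j<t),\qquad v_t\cdot x_t=H_t+e_t. \tag{5.2}$$
Write $V_{jt}=H_j+p_j\cdot x_t$.

LEMMA 2. *For $0\le t\le k$:*

(i) $k^{-1}\exp(-10\omega)\le H_t\le\sigma q/8$, $\ 0\le e_t\le Q$, *and* $|v_t|^2\le q$;

(ii) $V_{jt}\ge V_{tt}=-e_t$ *for* $-1\le j\le k$;

(iii) *either $|x_t|^2\ge k^{-3/4}$, or else $e_t=0$ and $h_t\ge(2-3\epsilon)/k$.*

*Proof of* (i). In an ordinary step $H_+$ is a convex combination of $H$ and $A\theta b/((1+\sigma)r)$. Hence $H_t\le\frac98A_0\le\sigma q/8$ for all $t$. In such a step $H_+\ge(1-9q)H$ if $\theta\le3$, and $H_+\ge\min\{H,A\}$ if $\theta\ge3$. Induction gives $H_t\ge(1-9q)^t/k$, which implies the lower bound. Since $\bar\alpha Q=q/10$, a reset gives $0<e_+\le Q$, and the bounds on $e_t$ follow.

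If $|v|^2\le q$, an ordinary step gives
$$|v_+|^2\le\rho^2q+q^2(1+b)^2(1+\sigma/8)^2\le q,$$
because $1-\rho^2\ge(1+\sigma)q(1+b)^2(1-O(q))$ by (5.1). A reset gives $|v_+|^2\le4Q^2$. A recovery step with $e_+>0$ multiplies $|v|^2$ by $1+|v|^2$, and one with $e_+=0$ adds $O(k^{-2})$. Thus $|v|^2=O(k^{-2})\le q$ up to the end of the recovery.

*Proof of* (ii). The equality follows from (5.2). For $j\ge t$, the inequality $H_{j+1}\ge\rho_jH_j$ gives $V_{j+1,t}\ge\rho_jV_{jt}$. Hence $V_{jt}\ge-e_t$ for all $j\ge t$.

For $j<t$ put $D_{jt}=v_t\cdot p_j-H_j$. Then
$$V_{j,t+1}=(1-\alpha)V_{jt}-\alpha D_{jt},\qquad D_{j,t+1}\le\rho D_{jt}, \tag{5.3}$$
$$V_{t,t+1}\ge-(1-\alpha)e_t+\alpha(H_t+1),\qquad D_{t,t+1}=\kappa_t-H_t\le Q. \tag{5.4}$$
Since $D_{-1,0}=0$, it follows that $D_{jt}\le Q$ always.

Suppose step $u$ is a reset and steps $u+1,\dots,t-1$ are all recovery steps. Each of these, except perhaps the last, multiplies $e+H$ by $1-\alpha$. This sum stays between $k^{-1}\exp(-10\omega)$ and $2Q$, and the last step has $1-\alpha\ge1/3$. With $c_0=\exp(-10\omega)/(6\omega^2)$, therefore,
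$$\prod_{u<i<t}(1-\alpha_i)\ge c_0,\qquad V_{ut}\ge c_0(\bar\alpha-Q)-Q\ge Q. \tag{5.5}$$

The following statement will be proved for all $j<t$ by induction on $t$:
$$V_{jt}\ge\lambda_t\max\{D_{jt},0\}\ \text{ if }e_t=0,\qquad V_{jt}\ge-e_t\ \text{ if }e_t>0. \tag{5.6}$$
It holds at $t=0$.

Consider an ordinary step. For $j<t$ with $D\le0$, (5.3) preserves (5.6). If $D>0$, use
$$1-\rho\ge2q\theta=2\alpha/\lambda\ge\alpha+\alpha/\lambda$$
to obtain $V_+\ge((1-\alpha)\lambda-\alpha)D\ge\lambda\rho D$. This suffices because $\lambda_t$ decreases. For $j=t$, (5.4) gives $V_+\ge\alpha$ and $D_+\le qb\le\alpha/\lambda$.

Consider a recovery step, and let $u$ be the latest reset. The index $j=u$ is covered by (5.5). For the other $j<t$, (5.2) gives $D=-H_j\le-H_t$. Thus every $j\le t$ other than $u$ has
$$V_+\ge-(1-\alpha)e+\alpha H_t\ge-e_+,\qquad D_+\le0,$$
which gives (5.6).

Consider a reset. For $j=t$, $V_+\ge\bar\alpha-Q>0$. For $j<t$ the required inequality is
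$$\alpha(Q-D)+(1-\alpha)(V-H_+)\ge0 .$$
This is clear if $V\ge H_+$, so suppose $V<H_+$. If $e=0$, then $V\ge0$ and $D\le H_+/\lambda\le Q/2$, and the inequality follows from $\bar\alpha Q/2\ge H_+$. If $e>0$, then by (5.5) $j$ is not the preceding reset. Hence $D<0$ and $V\ge-Q$, and the inequality follows from $\alpha\ge2(1-\alpha)$.

*Proof of* (iii). Let $u$ be the last reset before $t$, with $u=-1$ if there is none. Put $P=\prod_{u<i<t}(1-\alpha_i)$. Now $x_{u+1}\cdot f_u\ge\bar\alpha$, and $p_i\cdot f_u\ge-2Q$ for $i>u$. Hence $x_t\cdot f_u\ge\bar\alpha P-2Q$. If $P\ge k^{-1/3}$, the first alternative holds.

Otherwise (5.5) gives an index $a<t$ such that steps $a,\dots,t-1$ are ordinary and
$$\prod_{a\le i<t}(1-\alpha_i)\le k^{-1/3}/c_0. \tag{5.7}$$
In particular $e_t=0$. Along these steps define $J_a=0$ and $J_+=\rho J+\alpha qb$. Then $0\le J\le H$. Also $J\le\frac32A$, since this inequality and (5.1) imply
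$$J_+\le\tfrac32A(1-q/8)\le\tfrac32A_+ .$$
Put $\eta=J/A\in[0,\frac32]$. The functions $b$ and $r$ were chosen so that
$$\theta(\eta-1)+\tfrac12(\theta b-r\eta)+\tfrac12=
\begin{cases}\frac14(2-\eta)(\theta-1)^2,&\theta\le3,\\[2pt] \frac12+\theta(\frac12-\frac\eta3),&\theta\ge3,\end{cases}$$
is nonnegative. Since $J_+-J=qA(\theta b-(1+\sigma)r\eta)$, multiplication by $A^2$ gives
$$\alpha(J-A)+\tfrac12\lambda(J_+-J)\ge-\tfrac12A^2-6\sigma A^2-3\sigma\alpha A. \tag{5.8}$$

Let $Y=h-A+\frac12\lambda J$. Combine (5.8) with
$$h_+\ge(1-\alpha)h+\alpha J,\qquad A-A_+\ge(\tfrac12-\sigma)A^2,\qquad \tfrac12(\lambda-\lambda_+)J_+\le\sigma A^2 .$$
The result is
$$Y_+\ge(1-\alpha)Y-3\sigma\alpha A_0-8\sigma A_0^2 .$$
Iterate from $Y_a\ge-A_0$, using (5.7) and $\frac12\lambda J\le\sigma A_0$. This gives
$$kh_t\ge\frac2{1+\epsilon}-\frac{8\sigma}\epsilon-\frac{32\sigma}{\epsilon^2}-O(k^{-1/3})\ge2-3\epsilon .\qquad∎$$

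*The simplex.* Take further orthonormal vectors $f'_j$ and $f''$, orthogonal to all $f_j$. With $j$ ranging from $-1$ to $k-1$, put
$$w_j=p_j+\sqrt\epsilon f'_j,\qquad z^*=\epsilon^{-1/2}\sum_jH_jf_j'+\Big(\nu^2-\epsilon^{-1}\sum_jH_j^2\Big)^{1/2}f'',\qquad s_j=z^*+w_j .$$
The square root is positive because $\sum H_j^2=O(1/k)$. Let $K$ be the convex hull of $z^*$ and the $s_j$, and let $z_0=s_{-1}$. Since $z^*\cdot w_j=H_j>0$, the point $z^*$ solves BP, and $|z^*|=\nu$. For $i\neq j$, (5.2) gives $p_i\cdot p_j\ge-2Q$. Together with Lemma 2(i) this shows that $1\le\mu^2\le2+3\epsilon$.

The points defined by $z_{t+1}=(1-\alpha_t)z_t+\alpha_ts_t$ have the form $z_t=z^*+\sum_j\pi_{jt}w_j$. Here the $\pi_{jt}$ are convex weights which vanish for $j\ge t$, and
$$z_t\cdot(s_j-z^*)=V_{jt}+\epsilon\pi_{jt}.$$
By Lemma 2(ii), $s_t$ minimizes $z_t\cdot z$ on $K$. The vertices are linearly independent, so no two $z_t$ are parallel. Hence there is a contact function with $s(-z_t)=s_t$ for all $t<k$. The number $h_t$ has the same meaning as in §2, and $X_t\ge|x_t|^2$. Lemma 2(iii) now gives
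$$\Gamma_t\ge(4-6\epsilon)/k\ge(2-6\epsilon)\mu^2/k,\qquad 0\le t\le k. \tag{5.9}$$

It remains to let the rule choose the steps. The inner products
$$s_i\cdot s_j=\nu^2+H_i+H_j+w_i\cdot w_j,\qquad i,j\le t,$$
depend only on $\alpha_0,\dots,\alpha_{t-1}$. Use the coordinates in $E^{k+2}$ obtained by applying the Gram–Schmidt process to $s_{-1},\dots,s_{k-1},z^*$, in that order. The coordinates of $z_0,s_0,\dots,s_t$ are then fixed before $\alpha_t$ is needed, so $\alpha_t$ may be taken from the rule.

If the rule selects a zero step, the same contact point is presented again and $t$ is not advanced. After $k$ iterations the rule has reached some $z_t$ with $t\le k$, and the construction is completed with arbitrary steps. Inequality (5.9), with $\epsilon$ renamed, proves the theorem.

**6. Nature of convergence.** This section concerns line search. The example below shows that the distance bound in Theorem 1 is sharp. It also tests the stopping criteria in Theorem 2(iv), (v) of [5]. When $z_k\cdot s_k>0$ these read
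$$|z^*|\ge z_k\cdot s_k/|z_k|,\qquad |z_k-z^*|\le\sqrt{g_k}. \tag{6.1}$$

*Example.* Apply §5 to line search. At $t=k-1$, Theorem 1 excludes the first alternative of Lemma 2(iii). Thus $e_{k-1}=0$ and $h=h_{k-1}\ge(2-3\epsilon)/k$. Add a new coordinate vector $f$ and two vertices,
$$s'=z^*+\sqrt h\,f,\qquad s''=z^*-f .$$
The solution and the earlier contact points remain valid, and still $\mu^2\le2+3\epsilon$. The contact function may return $s'$ at $-z_{k-1}$. Then $g_{k-1}=|d_{k-1}|^2=h+X_{k-1}$, so $z_k=s'$ and
$$|z_k-z^*|^2=h\ge(1-3\epsilon)\mu^2/k .$$

Next, $s_k=s''$ and $g_k=h+\sqrt h$. The first estimate in (6.1) therefore falls short of $\nu$ by at least $\sqrt h/\nu$, and the right side of the second exceeds $h^{1/4}$. For fixed $\nu>0$ and bounded $\mu$, these orders $k^{-1/2}$ and $k^{-1/4}$ are the worst possible, because (2.3) gives $g_k\le\max\{\Gamma_k,\mu\sqrt{\Gamma_k}\}$. The orders $k^{-1}$ and $k^{-1/2}$ found for (6.1) in Gilbert's examples thus do not hold uniformly.

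No single set in a finite-dimensional space attains the constant $2$ in the limit.

THEOREM 3. *For each fixed compact convex $K\subset E^n$, line search satisfies*
$$\limsup_{k\to\infty}k\Gamma_k\le2R^2\le\frac n{n+1}\,\mu^2 .$$

*Proof.* Assume $z_t\ne z^*$ for all $t$. Let $F$ be the smallest face of $K$ containing $z^*$, and let $S$ be the span of $F-z^*$. There is $r_0>0$ such that $z^*+y\in K$ for $y\in S$, $|y|\le r_0$. Consequently $z^*\perp S$, and the projection $y_t$ of $z_t$ on $S$ satisfies $r_0|y_t|\le g_t$.

Fix a small $\epsilon>0$ and consider indices $a\le t\le b$ with $m\le\Gamma_t\le(1+\epsilon)m$. Sums below run over $a\le t<b$. The symbol $o(1)$ refers to $m\to0$, and constants in $O(\cdot)$ depend on $K$. By (2.3), $\sum\alpha g\le\epsilon m$ and $\sum\alpha\le2\epsilon$. In particular $g=\alpha|d|^2$ throughout. Call a step *short* if $|d|<\epsilon$, *far* if it is not short and $\operatorname{dist}(s,F)\ge\epsilon^2$, and *regular* otherwise.

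The measures with mass $\alpha_t$ at $s_t$ satisfy
$$\sum\alpha(s-z^*)=z_b-z_a+\sum\alpha(z-z^*)\to0 .$$
Any nonzero weak limit has barycenter $z^*$ and so is concentrated on $F$. Hence $\sum_{\rm far}\alpha=o(1)$.

For a regular step let $p\in F$ be nearest to $s$, and take $m$ so small that $|z-z^*|\le\epsilon^2$. Since $y\cdot(p-z^*)=z\cdot(p-z^*)\ge\Gamma/2-g$,
$$y\cdot d\ge\Gamma/2-g-2\epsilon^2g/r_0 .$$
The projection of $d$ on $S$ has squared length at least $(1-4\epsilon^2)|d|^2$. For small $\epsilon$ it follows that
$$|y_+|^2-|y|^2\ge\alpha m-(1+\epsilon)\alpha g. \tag{6.2}$$

Put $B=1/r_0+1/\epsilon$ and $\psi=\min\{|y|,Bm\}^2$. Then (6.2) also holds with $\psi_+-\psi$ on the left. Indeed, if $g\le m$ neither term is truncated, while if $g>m$ the right side is negative and truncation preserves the inequality. A short step decreases $\psi$ by at most $2\epsilon\alpha g/r_0$, and a far step by at most $2Bm\mu\alpha$. Since $0\le\psi\le B^2m^2$, summation gives
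$$\sum_{\rm regular}\alpha\le\epsilon+O(\epsilon^2)+o(1).$$

Apply the last inequality of (2.2) to the steps which are not short. For short steps use $|d|^2\le O(\epsilon)+2d\cdot(c-z)$. By (2.4),
$$\tfrac12(b-a)m\le\sum\alpha|d|^2\le R^2\epsilon+O(\epsilon^2)+o(1).$$
Sum over $m=(1+\epsilon)^i\Gamma_k$ as in Lemma 1, omitting a fixed number of initial steps. This gives $\limsup k\Gamma_k\le2R^2+O(\epsilon)$. ∎

In Gilbert's Example 1, $k\Gamma_k\to\mu^2/4$. The best asymptotic constant for fixed sets thus lies between $1/4$ and $1$. Its value is not determined here.

**7. Extension to more general problems.** The constant is not special to the squared norm. The next theorem includes the general quadratic problem GP of [5].

THEOREM 4. *Let $f$ be convex on $E^n$ with $L$-Lipschitz gradient, and let $f^*$ be its minimum on $K$. Take $s_t=s(-\nabla f(z_t))$ in (2.1).*

(i) *If $\alpha_t\in[0,1]$ minimizes $f(z_{t+1})$, then $f(z_k)-f^*\le(1+Ck^{-1/4})L\mu^2/k$ for $k\ge1$, with $C$ absolute.*

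(ii) *For every step rule, every $\epsilon>0$, and all large $k$, some instance in $E^{k+2}$ with $f(z)=\frac12L|z|^2$ has $f(z_k)-f^*\ge(1-\epsilon)L\mu^2/k$.*

*Proof.* Part (ii) is Theorem 2. For (i), scale so that $L=R=1$. Let $z^*$ minimize $f$ on $K$, and put $G_t=\nabla f(z_t)$, $G^*=\nabla f(z^*)$, and $u_t=f(z_t)-f^*$. Assume $u_k>0$. Convexity gives $u_t\le G_t\cdot(z_t-s_t)$, and hence $u_1\le f(s_0)-f^*\le\frac12|d_0|^2\le2$. The line search gives
$$G_{t+1}\cdot(z_{t+1}-s_t)=0,\qquad G_{t+1}\cdot(z_t-z_{t+1})\ge0 .$$
The inequality [13, Theorem 2.1.5]
$$f(x)\ge f(y)+\nabla f(y)\cdot(x-y)+\tfrac12|\nabla f(x)-\nabla f(y)|^2$$
then shows that $|G_{t+1}-G_t|^2\le2(u_t-u_{t+1})$ and $|G_t-G^*|^2\le2u_t$.

Put $W_t=G_t\cdot(z_t-c)-G^*\cdot(z^*-c)$. Since $0\le G^*\cdot(z_t-z^*)\le u_t$, it follows that $|W_t|\le\sqrt{2u_t}+u_t$. Moreover
$$u_t\le G_t\cdot(z_t-s_t)=(G_{t+1}-G_t)\cdot(s_t-c)+W_t-W_{t+1}.$$
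Let $a,b,\eta$ be as in Lemma 1 and write $N=(b-a)u_b$. Summation and the Schwarz inequality give
$$N\le\sqrt{2\eta N}+C\sqrt{u_b}\le\eta+\tfrac12N+C\sqrt{u_b}.$$
This is (4.1). Lemma 1 and Jung's theorem finish the proof. ∎

Every compact convex $K$ is the set reachable at time $1$ by the system $\dot x=u$, $x(0)=0$, $u(t)\in K$. The constant is therefore also sharp, among step rules and over all dimensions, for the class of optimal control problems in §8 of [5].
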